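# CLOSED GAP, NOISY ENCODERS: THE EXACT NUISANCE COST OF OPTIMAL SIMILARITY IN CONTRASTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multimodal contrastive learning is commonly asked to deliver three things: an optimal similarity score, no modality gap, and encoders free of nuisance. We show that these goals generally conflict, and we compute the conflict exactly. We study population InfoNCE with cosine similarity, arbitrary encoders, and arbitrary temperature. When the excess loss and the gap both vanish, each embedding splits into a canonical signal and noise. The noise variance at every input is determined, up to one constant, by the pointwise mutual information. In the noisy Gaussian two-modality model, the fraction of embedding variance explained by the shared signal must tend to zero. For a shared encoder with $r$ signal dimensions, noise variance $\sigma^2$, and output dimension $d$, the optimal excess loss is asymptotic to $4(\log d)^2/((2+\sigma^2)^2d)$, and optimal encoders have signal fraction asymptotic to $r/(2\sigma^2\log d)$. For generic finite content at low temperature, every locally optimal shared encoder fills all spare dimensions with nuisance. On an open set of laws and for large $d$, this nuisance is exactly uniform on a sphere at every global minimizer.

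## 1 INTRODUCTION

A contrastive model has two products: its encoders, and the score that compares their outputs. Anonymous (2026) showed that these can be denoised separately. For linear encoders with expected-norm normalization and Gaussian data, training removes nuisance from the score, while an open set of trajectories keeps it in both encoders. In that model the surviving nuisance is harmless and also unnecessary, since denoised encoders reach the same loss. This fits the prevailing view that nuisance is a leftover of training, and that removing it brings the modalities together (Almudévar et al., 2025).

We ask whether an optimal score can *require* nuisance. With the cosine normalization used in practice, it can. The optimal score is the pointwise mutual information (PMI), which contains an interaction between the two inputs and a separate term for each input. A cosine score is a squared distance up to sign, scale, and a constant. It can express the single-input terms only by moving some embeddings farther from the other modality than the interaction warrants. This extra distance has to be stored somewhere, and a modality gap is one place to store it. We prove that once the gap is closed, noise is the only place left.

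The paper contains three groups of results:

- **An exact noise law.** For two arbitrary encoders and a broad class of data laws, we determine the signal and the pointwise noise variance of every asymptotically optimal gap-free model. For finite content, this gives the best possible signal fraction in closed form.
- **Sharp Gaussian rates.** In the data model of Anonymous (2026), optimal gap-free encoders are asymptotically all noise. For a shared encoder, we obtain the leading constants of both the signal fraction and the optimal loss in dimension $d$.
- **Minimizers in finite dimension.** A shared encoder has no gap, and the plain InfoNCE loss then selects nuisance by itself. We prove this at every local minimizer for generic finite content, and we identify the global minimizers on an open set of laws.

## 2 RELATED WORK

Most directly, Anonymous (2026) prove that a clean score *permits* nuisance in both linear encoders when $d\ge r+2$. Their nuisance lies in orthogonal private subspaces, so the two embeddings have equal means and different covariances. We study necessity, with nonlinear encoders and sample-level normalization.

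Positive results on nuisance removal assume exactly shared content (von Kügelgen et al., 2021; Daunhawer et al., 2023; Gui et al., 2025), a homogeneous latent sphere (Zimmermann et al., 2021), or non-overlapping classes (Awasthi et al., 2022). Corollary 2 identifies the homogeneity that noisy content requires. Zhao et al. (2026) and Xu (2026) study nuisance under Gaussian regularizers. The former also prove that InfoNCE rejects small isotropic noise around a nearly uniform shared code. Our nuisance arises from InfoNCE itself, with no regularizer.

The optimality of PMI is classical (van den Oord et al., 2018), and its representation by embeddings is studied by Johnson et al. (2023) and Stuart & Wolf (2026). The modality gap has been traced to initialization and training (Liang et al., 2022; Yaras et al., 2025; Chowers et al., 2026) and to the population objective (Cai et al., 2026). Grassucci et al. (2026) argue for closing it, while Jiang et al. (2023) show that exact pairwise alignment loses information. We compute what the encoders must contain when the gap is closed at no loss in the score. To our knowledge, neither this noise law nor the rates and minimizer descriptions below were known.

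Several proof ingredients are borrowed. Padding vectors to adjust their norms is standard in inner-product search (Neyshabur & Srebro, 2015). We use negative-type inequalities (Schoenberg, 1938), the trace bound of Welch (1974), and positivity of the exponential kernel as in Wang & Isola (2020). Theorem 5 adapts the rank-deficiency and dimension-counting arguments of low-rank semidefinite programming (Journée et al., 2010; Boumal et al., 2016).

## 3 PROBLEM SETUP

### 3.1 CONTENT, NUISANCE, AND REGULAR LAWS

The observations are $X=(x,\xi)$ and $Y=(y,\xi')$, on standard Borel spaces. The *contents* $x,y$ are dependent. The *nuisances* $\xi,\xi'$ are atomless, and independent of each other and of $(x,y)$. Any randomized function of $x$ can therefore be realized as a deterministic function of $X$.

Let $P$ be the joint law and $P_0$ the product of its marginals, with expectations $\mathbb E_P$ and $\mathbb E_0$. We assume that they are equivalent, and write
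$$S_\star(x,y)=\log\frac{dP}{dP_0},\qquad I=\mathbb E_PS_\star>0 .$$

**Definition 1 (Regular law).** The law is *regular* if:

1. the maximal correlation $\rho$ of $x$ and $y$ is below one;
2. both conditional expectation operators between $x$ and $y$ are bounded from $L^2$ to $L^p$ for some $p\in(2,4]$;
3. $\mathbb E_PS_\star^2<\infty$, and $\mathbb E_0e^{-cS_\star}<\infty$ for some $c>0$.

Every law with bounded PMI is regular, since then $cP_0\le P\le KP_0$ for constants $c,K>0$.

The *Gaussian model* is that of Anonymous (2026) with $\sigma^2>0$. After standardizing the shared coordinates, it reads
$$x=\sqrt\rho\,z+\sqrt{1-\rho}\,\varepsilon,\qquad y=\sqrt\rho\,z+\sqrt{1-\rho}\,\varepsilon',\qquad \rho=\frac1{1+\sigma^2},$$
with $z,\varepsilon,\varepsilon'$ independent $\mathcal N(0,I_r)$. The remaining input coordinates form the nuisance. Here
$$S_\star=I-\frac\lambda2|x-y|^2+\frac\kappa2\big(|x|^2+|y|^2\big),\qquad \lambda=\frac{\rho}{1-\rho^2},\quad \kappa=\frac{\rho}{1+\rho}=\frac1{2+\sigma^2}.\tag{1}$$
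This law is regular by the hypercontractive inequality $\|\mathbb E[h(y)\mid x]\|_{1+\rho^{-2}}\le\|h\|_2$ (Nelson, 1973).

### 3.2 SCORE, GAP, AND SIGNAL FRACTION

Encoders $f(X),g(Y)$ are arbitrary measurable maps into the unit sphere of $\mathbb R^d$. The score is $S=f\cdot g/\tau$ with $\tau>0$. With $X',Y'$ independent marginal draws, the symmetric population loss and its excess are
$$\mathcal L=-2\mathbb E_PS+\mathbb E_X\log\mathbb E_{Y'}e^{S(X,Y')}+\mathbb E_Y\log\mathbb E_{X'}e^{S(X',Y)},\qquad \mathcal E=\mathcal L+2I\ge0 .$$
Write $\operatorname{Var}$ for the trace of a covariance and $\|\cdot\|_*$ for the nuclear norm. The *gap* and the *scaled variance* are
$$\gamma=\frac{|\mathbb Ef-\mathbb Eg|^2+\|\operatorname{Cov}f-\operatorname{Cov}g\|_*}{\operatorname{Var}f+\operatorname{Var}g},\qquad V=\frac{\operatorname{Var}f+\operatorname{Var}g}{2\tau}.$$
Any method that equalizes the two embedding laws gives $\gamma=0$. We use the rescaled embeddings $u=(f-\mathbb Ef)/\sqrt\tau$ and $v=(g-\mathbb Eg)/\sqrt\tau$, with covariances $\Sigma_u,\Sigma_v$.

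The fraction of variance explained by a variable $W$ is
$$\Pi_W(f)=\operatorname{Var}\mathbb E[f\mid W]\,/\operatorname{Var}f .$$
An encoder is *denoised* if it is a function of its content. For any vector $w(X)$,
$$\operatorname{Var}\mathbb E[w\mid W]\le\big\|\mathbb E[\,\cdot\mid W]\big\|_{\rm HS}^2\,\|\operatorname{Cov}w\|_{\rm op}.\tag{2}$$
The squared Hilbert–Schmidt norm is at most $N$ for a label with $N$ values. It equals $(1-\rho)^{-r}$ for $W=z$ in the Gaussian model. We therefore call a component *noise* when $\|\operatorname{Cov}w\|_{\rm op}\to0$: no label with a bounded number of values explains any of its variance in the limit.

For exchangeable observations, a *shared encoder* means $f=g$. All our quantities depend only on the conditional laws of the embeddings given content. Statements about shared encoders thus cover any two encoders with the same conditional laws.

## 4 MAIN RESULTS

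We first give the general noise law. We then quantify it in the Gaussian model, and finally pass from nearly optimal sequences to exact minimizers.

### 4.1 THE NOISE LAW

Decompose the PMI under $P_0$ into its mean, its centered main effects, and its doubly centered interaction. Take the singular value decomposition of the interaction:
$$S_\star=c_0+\alpha(x)+\beta(y)+H(x,y),\qquad H=\sum_ks_k\,a_k(x)b_k(y),\quad s_k>0 .$$
The *canonical features* are $a(x)=(\sqrt{s_k}a_k(x))_k$ and $b(y)=(\sqrt{s_k}b_k(y))_k$. Define
$$D_X=|a|^2+2\alpha,\qquad D_Y=|b|^2+2\beta,$$
$$V_{\rm sig}=\sum_ks_k,\qquad V_\star=\max\{\operatorname{ess\,sup}D_X,\ \operatorname{ess\,sup}D_Y\}.$$
Both profiles $D_X,D_Y$ have mean $V_{\rm sig}$, so $0<V_{\rm sig}\le V_\star\le\infty$.

**Theorem 1 (Exact noise law).** *Let the law be regular. Consider any encoders, dimensions, and temperatures with $\mathcal E_n\to0$ and $\gamma_n\to0$. Pass to a subsequence on which $V_n\to V_\infty\in[0,\infty]$.*

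*(i) Necessarily $V_\infty\ge V_\star$.*

*(ii) If $V_\infty<\infty$, there are linear contractions $R_n:\ell^2\to\mathbb R^{d_n}$ with $R_ne_k\cdot R_ne_l\to\mathbf 1\{k=l\}$ such that*
$$u_n=R_na(x)+w_n,\qquad v_n=R_nb(y)+w_n' .$$
*Both residuals are noise, and in $L^1$,*
$$|w_n|^2\to V_\infty-D_X(x),\qquad |w_n'|^2\to V_\infty-D_Y(y).$$

*(iii) If $V_\infty=\infty$, the entire normalized embeddings $u_n/\sqrt{V_n}$ and $v_n/\sqrt{V_n}$ are noise.*

*(iv) If the PMI is bounded, every $V_\infty\in[V_\star,\infty]$ occurs along a sequence with $\mathcal E_n\to0$ and $\gamma_n=0$.*

**The mechanism: two constraints on one norm.** With equal means, the score is $u\cdot v-|u|^2/2-|v|^2/2$ plus a constant. Matching the main effect forces $|u|^2\approx V-2\alpha$. Matching the interaction with equal covariances forces the leading principal components of $u$ to be a copy of $a$. The remaining squared norm, $V-D_X$, must be spread over directions that each carry vanishing variance. Appendix B gives the proof.

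**Corollary 2 (Best signal fraction).** *Suppose the contents take finitely many values. Along every sequence in Theorem 1, both $\Pi_x(f_n)$ and $\Pi_y(g_n)$ converge to $V_{\rm sig}/V_\infty$. The largest possible limit is exactly*
$$V_{\rm sig}/V_\star .$$
*Hence vanishing excess loss, vanishing gap, and vanishing nuisance fraction are compatible if and only if $D_X$ and $D_Y$ are both constant.*

**Example (noisy labels).** Draw a class with probabilities $\mu_i$. Each view reports it with probability $\sqrt\theta\in(0,1)$, and otherwise reports a fresh draw from $\mu$. Then
$$S_\star(i,j)=\log(1-\theta)+h_i\mathbf 1\{i=j\},\qquad h_i=\log\Big(1+\frac{\theta}{(1-\theta)\mu_i}\Big).$$
The interaction is positive semidefinite, so $D_X(i)=S_\star(i,i)-c_0$. Class $i$ must carry scaled nuisance variance at least $\max_jh_j-h_i$. This vanishes for all classes only if they are equally frequent. As the label noise disappears, it tends to $\log(\mu_i/\mu_{\min})$ rather than to zero.

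### 4.2 GAUSSIAN DATA: ASYMPTOTICALLY ALL NOISE

In the Gaussian model, $D_X=\kappa|x|^2+\text{const}$, so $V_\star=\infty$.

**Theorem 3 (Gap or noise).** *Consider two arbitrary encoders in the Gaussian model.*

*(i) There are $K,\mathcal E_0>0$, depending only on $r$ and $\sigma$, such that in every dimension and at every temperature, $\mathcal E\le\mathcal E_0$ implies*
$$\max\{\Pi_z(f),\Pi_z(g)\}\le K\Big(\gamma+\frac1{\log(1/\mathcal E)}\Big).$$

*(ii) If the gap is unrestricted, denoised encoders in dimension $r+2$ achieve $\mathcal E\to0$ with $\Pi_z(f),\Pi_z(g)\to\rho$.*

The limit $\rho$ is the largest signal fraction of any encoder, because $x$ and $z$ have maximal correlation $\sqrt\rho$. Closing the gap thus moves the attainable fraction from its maximum to zero. The next theorem shows that the logarithmic rate is optimal.

**Theorem 4 (Sharp constants for a shared encoder).** *Consider a shared encoder in the Gaussian model.*

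*(i) Uniformly in the dimension and temperature, as $\mathcal E\to0$,*
$$\Pi_z(f)\le(1+o(1))\,\frac{r}{2\sigma^2\log(1/\mathcal E)} .$$

*(ii) The infimum $\mathcal E_d$ of the excess loss over encoders and temperatures in dimension $d$ satisfies*
$$\mathcal E_d=\Big(\frac{4}{(2+\sigma^2)^2}+o(1)\Big)\frac{(\log d)^2}{d}.$$

*(iii) Every family with $\mathcal E/\mathcal E_d\to1$ has $\Pi_z(f)\sim r/(2\sigma^2\log d)$. In particular, the constant in (i) is sharp.*

**The mechanism: rare inputs set the noise level.** An excess loss of $\mathcal E$ requires correct scores out to $|x|^2\approx2\log(1/\mathcal E)$. The noise variance must be nonnegative there, so typical inputs carry variance $C\approx2\kappa\log(1/\mathcal E)$. Inner products between such noise vectors cost $C^2/d$ in loss. Appendix C proves that no encoder does better.

### 4.3 NUISANCE AT EXACT MINIMIZERS

Let the content take $N\ge2$ values, with symmetric joint probabilities $P_{ij}>0$ and marginal $\mu$. If the two views are conditionally i.i.d. given a latent variable, the matrix $(P_{ij})$ is positive semidefinite. We consider a shared encoder. Local minimality refers to the supremum norm.

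**Theorem 5 (Every local minimizer retains nuisance).** *For Lebesgue-almost every positive semidefinite $(P_{ij})$, there is $\tau_0>0$ with the following property. In every dimension $d$, every local minimizer at a fixed temperature $\tau\le\tau_0$ satisfies*
$$\operatorname{rank}\mathbb E[ff^\top]=d,\qquad \operatorname{rank}\mathbb E\operatorname{Cov}(f\mid x)\ge d-N .$$
*The same holds at every joint local minimizer in $(f,\tau)$, whatever its temperature.*

For the global minimizers, set
$$\delta_i=\max_jS_\star(j,j)-S_\star(i,i),\qquad \ell_\star=\frac1\tau-\max_jS_\star(j,j),\qquad \Gamma=S_\star+\ell_\star\mathbf 1\mathbf 1^\top .$$
The condition $\Gamma\succ0$ is open in the law. It holds for small $\tau$ whenever $S_\star$ is positive definite on $\mathbf 1^\perp$. In the noisy-label example, $1/\tau\ge\max_ih_i$ suffices.

**Theorem 6 (Global minimizers carry uniform noise).** *Fix $\tau$ with $\Gamma\succ0$. Global minimizers exist in every dimension. For all sufficiently large $d$, each of them has the following conditional law given $x=i$:*
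$$f/\sqrt\tau=m_i+\sqrt{\delta_i^{(d)}}\;\omega .$$
*Here $m_1,\dots,m_N$ are linearly independent, and $\omega$ is exactly uniform on the unit sphere of their orthogonal complement. As $d\to\infty$,*
$$m_i\cdot m_j\to\Gamma_{ij},\qquad \delta_i^{(d)}\to\delta_i,\qquad d\,\mathcal E\to\sum_{i,j}P_{ij}\delta_i\delta_j .$$

Without label noise, optimal encoders collapse each class to a point (Awasthi et al., 2022, for finitely many negatives). In our example with any positive label noise, low temperature, and large $d$, every class except the rarest is instead spread over a sphere of dimension $d-N-1$. Appendix D proves both theorems.

## 5 DISCUSSION

Score–encoder separation can be a condition for optimality. When the profiles $D_X,D_Y$ are not constant, a gap-free model approaches the clean optimal score only by keeping noise in its encoders. A method that closes the gap and removes nuisance must then give up some accuracy in the score. The proofs also locate the cause: cosine similarity has no free additive term for each input. The score $a(x)\cdot b(y)+\alpha(x)+\beta(y)$ is optimal, and its features $a,b$ are denoised and have equal means and covariances.

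**Limitations.** The results concern the population loss with infinitely many negatives and unrestricted encoders. They describe minimizers and near-minimizers rather than training trajectories, and we report no experiments. Optimality means a calibrated score, which is stronger than correct ranking. The construction in Theorem 1(iv) matches two moments, not entire laws. The Gaussian asymptotics hold $r$ and $\sigma$ fixed, and their logarithmic decay is slow.

## REFERENCES

A. Almudévar, J. M. Hernández-Lobato, S. Khurana, R. Marxer, and A. Ortega. Aligning multimodal representations through an information bottleneck. *ICML*, 2025.

Anonymous. Imperfect alignment, reliable similarity: Score–encoder separation in multimodal contrastive learning. Submitted to ICLR 2027, 2026.

P. Awasthi, N. Dikkala, and P. Kamath. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.

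N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

Y. Cai, Z. Zhang, Y. Liu, and J. Q. Shi. The geometric mechanics of contrastive representation learning. arXiv:2601.19597, 2026.

R. Chowers, O. Naparstek, U. Barzelay, and Y. Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080, 2026.

I. Daunhawer, A. Bizeul, E. Palumbo, A. Marx, and J. Vogt. Identifiability results for multimodal contrastive learning. *ICLR*, 2023.

E. Grassucci, G. Cicchetti, E. Frasca, A. Uncini, and D. Comminiello. Closing the modality gap aligns group-wise semantics. arXiv:2601.18525, 2026.

Y. Gui, C. Ma, and Z. Ma. Multi-modal contrastive learning adapts to intrinsic dimensions of shared latent variables. *NeurIPS*, 2025.

Q. Jiang et al. Understanding and constructing latent modality structures in multi-modal representation learning. *CVPR*, 2023.

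D. Johnson, A. El Hanchi, and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.

M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20, 2010.

W. Liang, Y. Zhang, Y. Kwon, S. Yeung, and J. Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 44, 1938.

A. Stuart and F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

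J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20, 1974.

A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

C. Yaras, S. Chen, P. Wang, and Q. Qu. Explaining and mitigating the modality gap in contrastive multimodal learning. *CPAL*, 2025.

R. Zhao, Y. Chen, J. Zhang, Z. Zou, and T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

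## A FROM EXCESS LOSS TO EMBEDDING GEOMETRY

Throughout, $K$ and $c$ are positive constants that depend only on the data law and may change between occurrences. Put
$$\varphi(t)=e^t-1-t,\qquad \psi(t)=\min\{t^2,|t|\}.$$
Then $\varphi\ge c\psi$ and $\psi(s+t)\le4(\psi(s)+\psi(t))$. Let $m=(\mathbb Ef-\mathbb Eg)/\sqrt\tau$ and $\Delta=u-v+m$, so that
$$S=\frac1\tau-\frac{|\Delta|^2}2,\qquad |m|^2+\|\Sigma_u-\Sigma_v\|_*=2\gamma V .$$
Let $\ell_1(X)$ and $\ell_2(Y)$ be the two log-partition functions in $\mathcal L$, and put $T_i=S-S_\star-\ell_i$. Since $\mathbb E_Pe^{T_i}=1$,
$$\mathcal E=-\mathbb E_P(T_1+T_2)=\mathbb E_P\varphi(T_1)+\mathbb E_P\varphi(T_2).\tag{3}$$

### A.1 ONE CONSTANT CALIBRATES THE SCORE

Let $\ell$ be a median of $\ell_1$, and define
$$C=\frac1\tau-\ell,\qquad T=S-S_\star-\ell=C-\frac{|\Delta|^2}{2}-S_\star .$$

**Lemma A.1 (Calibration on matched pairs).** *For a regular law, $\mathbb E_P\psi(T)\le K\mathcal E$. In particular, for $\mathcal E\le1$,*
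$$\mathbb E_P|T|\le K\sqrt{\mathcal E},\qquad P(|T|>1)\le K\mathcal E .$$

*Proof.* Since $\ell_1-\ell_2=T_2-T_1$, Eq. (3) gives $\mathbb E_P\psi(\ell_1-\ell_2)\le K\mathcal E$. For integers $k\ge0$, let $\chi_k(s)=\min\{(s-\ell-k)_+,1\}$. The variable $\chi_k(\ell_1)$ vanishes with probability at least one half. Hence
$$\mathbb E_P\big(\chi_k(\ell_1)-\chi_k(\ell_2)\big)^2\ge(1-\rho^2)\operatorname{Var}\chi_k(\ell_1)\ge\frac{1-\rho^2}2\,\mathbb E\chi_k(\ell_1)^2 .$$
Sum over $k$, using
$$\sum_k(\chi_k(s)-\chi_k(t))^2\le\psi(s-t),\qquad \sum_k\chi_k(s)^2\ge\tfrac12\psi((s-\ell)_+).$$
Treating the negative part in the same way gives $\mathbb E\psi(\ell_1-\ell)\le K\mathcal E$. Finally, $T=T_1+\ell_1-\ell$. □

The next lemma transfers this estimate to independent pairs. Its main task is to exclude rare embeddings of large norm.

**Lemma A.2 (Calibration on independent pairs).** *For a regular law and sufficiently small $\mathcal E$, we have $C>0$. With $C'=1+C$,*
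$$\mathbb E_0|T|+\|u\cdot v-H\|_{L^2(P_0)}\le KC'\mathcal E^c.\tag{4}$$
*If also $\gamma\le1$, then*
$$C'\le K(1+V),\qquad \|\Sigma_u\|_{\rm op},\ \|\Sigma_v\|_{\rm op}\le K+KV(\gamma+\mathcal E^c).\tag{5}$$

*Proof.* Expanding $|\Delta|^2$ gives
$$T=\text{const}+(u\cdot v-H)-\Big(\frac{|u|^2}2+m\cdot u+\alpha\Big)-\Big(\frac{|v|^2}2-m\cdot v+\beta\Big).\tag{6}$$
Thus $u\cdot v-H$ is the double centering of $T$, and its $L^1(P_0)$ norm is at most $4\mathbb E_0|T|$. If $\mathcal E=0$, then $T=0$ and (4) holds. We may therefore assume $\mathcal E>0$ in Steps 2 and 3.

*Step 1 (uniform integrability).* Lemma A.1 gives $\mathbb E_P|\Delta|^2/2=C-I+O(\sqrt{\mathcal E})$, so $C>0$. The maximal correlation bound gives $\mathbb E_P|\Delta|^2\ge|m|^2+2(1-\rho)V$. Hence $|m|^2+V\le KC'$.

Next, condition the inequality
$$|u|\le\sqrt{2C}+\sqrt{2|S_\star|}+|m|+|v|+\sqrt{2|T|}$$
on $X$ under $P$. Regularity yields $|u|\le A_1(X)+A_2(X)$, where $A_2$ comes from the last term and
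$$\|A_1\|_p^2\le KC',\qquad \|A_2\|_2^2\le K\sqrt{\mathcal E}.$$
The same holds for $v$. By Hölder's inequality and independence under $P_0$, every event $B$ satisfies
$$\frac{\mathbb E_0[(|u|^2+|v|^2)\mathbf 1_B]}{C'}+\frac{\mathbb E_0[|u|^2|v|^2\mathbf 1_B]}{C'^2}\le K\big(P_0(B)^{1-2/p}+\sqrt{\mathcal E}\big).\tag{7}$$

*Step 2 (the $L^1$ bound).* Under $P_0$, the PMI has exponential tails on both sides, because $\mathbb E_0e^{S_\star}=1$. Let $B=\{S_\star<\frac14\log\mathcal E\}$, so $P_0(B)\le K\mathcal E^c$. Outside $B$ we have $dP_0/dP\le\mathcal E^{-1/4}$, so this region contributes at most $K\mathcal E^{1/4}$ to $\mathbb E_0|T|$. On $B$, apply (7) to $|T|\le C+|S_\star|+|\Delta|^2/2$. This gives $\mathbb E_0|T|\le KC'\mathcal E^{c_1}$ for some $c_1>0$.

*Step 3 (the $L^2$ bound).* Set $L=\mathcal E^{-c_1/2}$. Let $B$ now be the event that one of $|u|^2,|v|^2,|H|$ exceeds $LC'$. Then $P_0(B)\le K/L$. Outside $B$,
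$$\mathbb E_0[(u\cdot v-H)^2\mathbf 1_{B^c}]\le2LC'\cdot4\mathbb E_0|T|\le KC'^2\mathcal E^{c_1/2}.$$
On $B$, use (7) and $H\in L^4(P_0)$. This proves (4).

*Step 4 (covariances).* Averaging $T$ under $P_0$ gives
$$V+|m|^2/2=C-c_0-\mathbb E_0T.\tag{8}$$
If $\gamma\le1$, the left side is at most $2V$, which proves the first bound in (5).

Define $Ue=e\cdot u$ and $U'e=e\cdot v$, as operators from $\mathbb R^d$ to the two marginal $L^2$ spaces. The operator $UU'^*$ has kernel $u\cdot v$. Put $t=\|\Sigma_u\|_{\rm op}$. Testing on a top eigenvector gives
$$\|UU'^*\|_{\rm op}^2=\|\Sigma_u^{1/2}\Sigma_v\Sigma_u^{1/2}\|_{\rm op}\ge t(t-2\gamma V).$$
Hence $t\le\|u\cdot v\|_{L^2(P_0)}+2\gamma V$. Now apply (4). The argument for $\Sigma_v$ is identical. □

### A.2 LIFTING EUCLIDEAN EMBEDDINGS

**Lemma A.3 (Lifting).** *Let $\tilde u,\tilde v$ be bounded maps into $\mathbb R^q$, and let $\mathcal L_0$ be the loss of the score $-|\tilde u-\tilde v|^2/2$. Define*
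$$f_\tau=\big(\sqrt\tau\,\tilde u,\ \sqrt{1-\tau|\tilde u|^2}\big),$$
*and define $g_\tau$ likewise. As $\tau\to0$, their loss tends to $\mathcal L_0$, and $(f_\tau-e_{q+1})/\sqrt\tau\to(\tilde u,0)$ uniformly. If $\tilde u,\tilde v$ are centered with equal covariances, the encoders can be modified so that $\gamma=0$, $V\to\mathbb E|\tilde u|^2$, and $\limsup\mathcal L\le\mathcal L_0$.*

*Proof.* Uniformly, $S-1/\tau=-|\tilde u-\tilde v|^2/2+O(\tau)$, and the first claims follow.

Under the additional assumption, all moments of $f_\tau$ and $g_\tau$ of order at most two differ by $O(\tau^{3/2})$. By Riesz representation in a finite-dimensional space, there is a polynomial $h$ on the sphere with
$$\mathbb E\pi(f_\tau)-\mathbb E\pi(g_\tau)=\int\pi h\,d\omega$$
for every polynomial $\pi$ of degree at most two. Here $d\omega$ is the uniform law, $\int h\,d\omega=0$, and $\eta:=\|h\|_\infty=O(\tau^{3/2})$.

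If $\eta>0$, replace each embedding with probability $\eta/(1+\eta)$ by an independent point. Use the density $1-h/(2\eta)$ for $f$ and $1+h/(2\eta)$ for $g$. The first two moments now agree exactly.

The shifted score $S-1/\tau$ lies in $[-2/\tau,0]$. The matched-pair term and $V$ therefore change by $O(\eta/\tau)\to0$. The shifted partition functions were bounded below by a positive constant. They increase by at most $\eta$ at unreplaced anchors and are at most one at replaced anchors. Their expected logarithms thus increase by $O(\eta)$. □

### A.3 THE LOSS INCURRED BY SHARED NOISE

For a shared encoder, a prime denotes evaluation at $Y$. Let $T_s=(T_1+T_2)/2$.

**Lemma A.4 (Price of noise).** *Let $f=g$. Subtract any fixed vector from $f/\sqrt\tau$, and split the result as $p+w$ along a subspace of $\mathbb R^d$ and its orthogonal complement. Put $\widetilde T=T_s-w\cdot w'$. Then*
$$\mathbb E_P\varphi(\widetilde T)+\frac1{2d}\,\mathbb E_P\big[e^{\widetilde T}|w|^2|w'|^2\big]\le\frac{\mathcal E}2+\mathbb E_P[w\cdot w'].\tag{9}$$

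*Proof.* Convexity gives $\mathbb E_Pe^{T_s}\le1$. For a bounded function $h$, we can write $e^{\widetilde T}dP=e^{p\cdot p'+h+h'}dP_0$, and this density is a positive semidefinite kernel. So is each power $(w\cdot w')^j$, and so is
$$(w\cdot w')^2-\frac{|w|^2|w'|^2}d=\Big\langle ww^\top-\frac{|w|^2}dI_d,\ w'w'^\top-\frac{|w'|^2}dI_d\Big\rangle .$$
Products of such kernels have nonnegative $P_0$-expectation. Expanding $e^{w\cdot w'}$ therefore gives
$$1\ge\mathbb E_P\big[e^{\widetilde T}e^{w\cdot w'}\big]\ge\mathbb E_P\Big[e^{\widetilde T}\Big(1+\frac{|w|^2|w'|^2}{2d}\Big)\Big].$$
Subtract $1+\mathbb E_P\widetilde T$ from both sides and use $\mathbb E_PT_s=-\mathcal E/2$. □

## B PROOF OF THE NOISE LAW

*Proof of Theorem 1.* Part (iii) follows from (5), and (i) is trivial when $V_\infty=\infty$. Assume $V_\infty<\infty$, and drop the index $n$.

*Step 1 (the pointwise norm).* We have $m\to0$, $\|\Sigma_u-\Sigma_v\|_*\to0$, and $\mathbb E|u|^2\to V_\infty$. By Lemma A.2, $T\to0$ in $L^1(P_0)$ and $UU'^*\to H$ in operator norm. The centered $X$-main effect of (6) must then tend to zero. Thus
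$$|u|^2\to V_\infty-2\alpha\quad\text{in }L^1.\tag{10}$$

*Step 2 (the signal).* Let $M=(HH^*)^{1/2}=\sum_ks_k\,a_k\otimes a_k$. In operator norm,
$$(UU^*)^2=U\Sigma_uU^*=U\Sigma_vU^*+o(1)=(UU'^*)(UU'^*)^*+o(1)\to M^2 .$$
Continuity of operator roots gives $UU^*\to M$ and $(UU^*)^{1/2}\to M^{1/2}$. Since $\operatorname{tr}UU^*\to V_\infty$, Fatou's lemma gives $\sum_ks_k\le V_\infty<\infty$.

Write the polar decomposition as $U=(UU^*)^{1/2}J$, and define the contraction $R$ by $Re_k=J^*a_k$. The operator $e\mapsto e\cdot Ra(x)$ is $M^{1/2}J$. The residual $w=u-Ra$ therefore satisfies
$$\|\operatorname{Cov}w\|_{\rm op}=\|U-M^{1/2}J\|_{\rm op}^2\to0 .$$
Also $(\mathrm{Id}-JJ^*)(UU^*)^{1/2}=0$, so $(\mathrm{Id}-JJ^*)a_k\to0$ for each $k$. Hence $Re_k\cdot Re_l\to\mathbf 1\{k=l\}$.

*Step 3 (the noise variance).* The nonnegative function $|a|^2-|Ra|^2$ has mean $\sum_ks_k(1-|Re_k|^2)\to0$. For every $k_0$,
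$$\mathbb E|Ra\cdot w|\le\sum_{k\le k_0}\sqrt{s_k}\,\|\operatorname{Cov}w\|_{\rm op}^{1/2}+\Big(\sum_{k>k_0}s_k\Big)^{1/2}\|w\|_2 .$$
The norms $\|w\|_2$ are bounded, so $\mathbb E|Ra\cdot w|\to0$. With (10), we obtain
$$|w|^2=|u|^2-|Ra|^2-2Ra\cdot w\to V_\infty-D_X\quad\text{in }L^1 .$$
The limit is nonnegative, so $V_\infty\ge\operatorname{ess\,sup}D_X$.

*Step 4 (the second encoder).* The same argument applies to $v$, with a contraction $R'$. This proves (i). Moreover,
$$s_k=\lim\langle a_k,UU'^*b_k\rangle=s_k\lim Re_k\cdot R'e_k .$$
Thus $|Re_k-R'e_k|\to0$ for every $k$, and $\mathbb E|(R-R')b|^2\to0$ by dominated convergence. We may replace $R'$ by $R$, which proves (ii).

*Step 5 (attainment).* Let the PMI be bounded and $V_\star\le V_\infty<\infty$. Let $a^{(k)},b^{(k)}$ consist of the first $k$ canonical coordinates, or all of them if there are fewer. Use the nuisances to generate independent uniform unit vectors $\omega,\omega'\in\mathbb R^k$. Set
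$$\tilde u=\Big(a^{(k)},\ \sqrt{V_\infty-2\alpha-|a^{(k)}|^2}\;\omega\Big),\qquad \tilde v=\Big(b^{(k)},\ \sqrt{V_\infty-2\beta-|b^{(k)}|^2}\;\omega'\Big).$$
These maps are uniformly bounded and centered. They have the same diagonal covariance, whose trace is $V_\infty$. Their score is
$$-V_\infty+\alpha+\beta+a^{(k)}\cdot b^{(k)}+O(|\omega\cdot\omega'|).$$
As $k\to\infty$, it converges boundedly in probability to $S_\star$ plus a constant. The excess loss therefore tends to zero. Lemma A.3 and a diagonal choice of temperatures give the required sequence.

For $V_\infty=\infty$, approximate $S_\star$ boundedly by its $P_0$-conditional expectations on finite product partitions. Each approximation has bounded profiles. Apply the same construction to these kernels, with variances tending to infinity. □

*Proof of Corollary 2.* The PMI is bounded because the contents are finite. If $V_\infty<\infty$, Eq. (2) gives $\mathbb E[w\mid x]\to0$ in $L^2$. Hence $\operatorname{Var}\mathbb E[u\mid x]\to V_{\rm sig}$, while $\operatorname{Var}u\to V_\infty$. If $V_\infty=\infty$, apply (2) to Theorem 1(iii). The same holds for $v$. Parts (i) and (iv) identify the largest limit. Both profiles have mean $V_{\rm sig}$, so $V_\star=V_{\rm sig}$ exactly when both are constant. □

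## C PROOFS FOR THE GAUSSIAN MODEL

Scores are bounded and $S_\star$ is not, so $\mathcal E>0$. Put $\Lambda=\log(1/\mathcal E)$.

### C.1 CONSTRUCTIONS

For a radius $R\ge1$, let $\hat x=x\mathbf 1\{|x|\le R\}$. By (1) and Gaussian tail bounds,
$$\mathbb E_PS_\star(\hat x,\hat y)\ge I-\epsilon_R,\qquad \mathbb E_ye^{S_\star(\hat x,\hat y)}\le1+e^IP(|y|>R)\le1+\epsilon_R,\tag{11}$$
where $\epsilon_R=KR^{r+2}e^{-R^2/2}$. The second bound uses $S_\star(\hat x,0)\le I$.

*Proof of Theorem 3(ii).* Take
$$\tilde u=\Big(\sqrt\lambda\,\hat x,\ h-\frac{\kappa|\hat x|^2}{4h}\Big),\qquad \tilde v=\Big(\sqrt\lambda\,\hat y,\ -h+\frac{\kappa|\hat y|^2}{4h}\Big).$$
Then $-|\tilde u-\tilde v|^2/2=S_\star(\hat x,\hat y)+\text{const}+O(R^4/h^2)$. Lift to dimension $r+2$ by the first part of Lemma A.3. Let $\tau\to0$, then $h\to\infty$, then $R\to\infty$. The excess loss vanishes by (11). The rescaled embeddings converge in $L^2$ to $\sqrt\lambda\,x$ and $\sqrt\lambda\,y$, whose signal fraction is $\rho$. □

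*Upper bound in Theorem 4(ii).* Let $\omega$ be uniform on the unit sphere of $\mathbb R^q$, with $q=d-r-1$. Use the shared map
$$\tilde u=\Big(\sqrt\lambda\,\hat x,\ \sqrt{\kappa(R^2-|\hat x|^2)}\;\omega\Big).$$
Up to a constant, its score is $S_\star(\hat x,\hat y)+t(x,y)\,\omega\cdot\omega'$ with $0\le t\le\kappa R^2$. The last term has mean zero, and $\mathbb E_{\omega'}e^{t\omega\cdot\omega'}\le e^{t^2/(2q)}$. By (11) and Lemma A.3,
$$\mathcal E_d\le\kappa^2R^4/q+4\epsilon_R .$$
The choice $R^2=2\log d+\sqrt{\log d}$ gives $\epsilon_R=o(1/d)$. Hence $\mathcal E_d\le(4\kappa^2+o(1))(\log d)^2/d$. □

### C.2 LOWER BOUNDS ON THE VARIANCE

*Proof of Theorem 3(i).* We may assume $\gamma\le1/2$, since signal fractions are at most one. Then $\operatorname{Var}u$ and $\operatorname{Var}v$ are at least $V/2$.

Diagonalizing (1) under $P$ gives $S_\star=I+\frac\rho2(|G_1|^2-|G_2|^2)$, with $G_1,G_2$ independent standard Gaussian vectors. Thus $P(S_\star>t)\ge ce^{-2t/\rho}$ for $t\ge0$. Since $T\le C-S_\star$, Lemma A.1 gives $P(S_\star>C+1)\le K\mathcal E$. For small $\mathcal E$, it follows that $C\ge c\Lambda$, and then $V\ge c\Lambda$ by (5). Equations (2) and (5) bound both signal fractions by $K(1/V+\gamma+\mathcal E^c)$, which proves the claim. □

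**Lemma C.1 (Sharp noise level).** *For a shared encoder, $C\ge(2\kappa-o(1))\Lambda$ as $\mathcal E\to0$, uniformly in $d$ and $\tau$.*

*Proof.* Let $j(s,t)=(s^2-2\rho st+t^2)/(2(1-\rho^2))$, and fix $0<t_0<\sqrt2$. Then
$$j(t_0,\rho t_0)=\frac{t_0^2}2<1,\qquad j(\rho t_0,\rho t_0)=\frac{\rho^2t_0^2}{1+\rho}<1 .$$
Choose distinct $t',t''$ close to $\rho t_0$. Let $t_1,\dots,t_{2k}$ consist of $k$ copies of each. By continuity, we can arrange $j(t_i,t_l)<1$ for all $0\le i<l\le2k$.

Choose weights $\vartheta_i$, constant within each group of copies, such that
$$\vartheta_0=1,\qquad \sum_i\vartheta_i=0,\qquad \sum_i\vartheta_it_i=0 .$$
Then $\sum_i\vartheta_i^2=1+O(1/k)$.

Draw $x_i$ independently and uniformly from the unit ball centered at $\sqrt\Lambda\,t_ie_1$, and attach independent nuisances. For $i\ne l$, the law of the resulting pair has density at most $\exp(\Lambda j(t_i,t_l)+O(\sqrt\Lambda))$ with respect to $P$. By Lemma A.1, the probability that $|T_{il}|>1$ tends to zero. For small $\mathcal E$, some configuration therefore has $|T_{il}|\le1$ for all $i\ne l$.

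The weights sum to zero, so for this configuration
$$0\le\Big|\sum_i\vartheta_iu_i\Big|^2=-\frac12\sum_{i\ne l}\vartheta_i\vartheta_l|u_i-u_l|^2=\sum_{i\ne l}\vartheta_i\vartheta_l\big(S_\star(x_i,x_l)+T_{il}-C\big).$$
By (1), the last sum equals
$$\lambda\Big|\sum_i\vartheta_ix_i\Big|^2+\sum_i\vartheta_i^2\big(C-I-\kappa|x_i|^2\big)+O(1).$$
Its first term is $O(1)$. Hence $C\sum_i\vartheta_i^2\ge\kappa t_0^2\Lambda-O(\sqrt\Lambda)$. Let $\mathcal E\to0$, then $k\to\infty$, then $t_0\to\sqrt2$. □

*Proof of Theorem 4(i).* The two views are conditionally i.i.d. given $z$. Lemmas A.1 and A.2 give
$$\operatorname{Var}\mathbb E[u\mid z]=\mathbb E_P[u\cdot u']=\mathbb E_PS-\mathbb E_0S=\lambda\rho r+O(C\mathcal E^c).$$
By (8), $V=(1+o(1))C$. Therefore
$$\Pi_z(f)=(1+o(1))\frac{\lambda\rho r}{C}+O(\mathcal E^c).\tag{12}$$
Apply Lemma C.1 and the identity $\lambda\rho/(2\kappa)=1/(2\sigma^2)$. □

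### C.3 THE DIMENSION LOWER BOUND

*Proof of Theorem 4(ii) and (iii).* By the upper bound, it suffices to consider shared encoders with $d\to\infty$ and $\mathcal E\le K(\log d)^2/d$. We show that
$$\mathcal E\ge(1-o(1))\,C^2/d.\tag{13}$$

*Step 1 (a rough variance bound).* Partition $\mathbb R^d$ into unit cubes. The quantity $\mathbb E_{Y'}e^{-|u-u'|^2/2}$ is at least $e^{-d/2}$ times the probability of the cube containing $u$. An integer random variable $n$ has entropy at most $\mathbb E|n|+1$. The cube index therefore has entropy at most $\sqrt{dV}+2d$. Hence
$$0>\mathcal L/2\ge(1-\rho)V-\sqrt{dV}-3d ,$$
and so $V\le Kd$.

*Step 2 (removing a small subspace).* Let $h_\nu$ be the orthonormal Hermite polynomials, and put $k=\lceil3\log d/\log(1/\rho)\rceil$. Let $E$ be the span of the vectors $\mathbb E[u\,h_\nu(x)]$ with $|\nu|\le k$. Its dimension $q$ is at most $(k+1)^r$. Split $u=p+w$ along $E$ and $E^\perp$. Then
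$$\mathbb E_P[w\cdot w']=\sum_{|\nu|>k}\rho^{|\nu|}\,\big|\mathbb E[w\,h_\nu]\big|^2\le\rho^kV\le K/d^2 .$$
Lemma A.4 gives $\mathbb E_P\varphi(\widetilde T)\le\mathcal E/2+K/d^2$, together with
$$\mathbb E_P\big[e^{\widetilde T}|w|^2|w'|^2\big]\le d\,\mathcal E+K/d.\tag{14}$$

*Step 3 (the variance lies outside this subspace).* Consider $\widehat T=T-w\cdot w'$. It equals $p\cdot p'-\lambda\,x\cdot y$ plus a function of each argument. Its rank is therefore at most $q'=q+r+2$. Its diagonal is
$$\widehat T(X,X)=C-|w|^2-S_\star(x,x).$$
Since $\widehat T=\widetilde T+T-T_s$, we have $\mathbb E_P|\widehat T|\le d^{-1/3}$ for large $d$. Splitting on the event $S_\star<-\frac16\log d$ gives
$$P_0(|\widehat T|>1/n)\le Kn\,d^{-c}\qquad(n\ge1).$$

Take $n=\lceil q'\log d\rceil$ independent observations and form the matrix $(\widehat T(X_i,X_l))$. With probability $1-O(n^3d^{-c})\to1$, all its off-diagonal entries are at most $1/n$ in absolute value. On this event, the indices with $|\widehat T(X_i,X_i)|>1$ form a strictly diagonally dominant submatrix. That submatrix is nonsingular, so there are at most $q'$ such indices. Taking expectations gives
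$$\Pr\big(|\widehat T(X,X)|>1\big)\le q'/n+o(1)\to0 .$$
Since $C\to\infty$, it follows that $|w|^2/C\to1$ in probability.

*Step 4 (conclusion).* We also have $\widetilde T\to0$ in $P$-probability. Dividing (14) by $C^2$ and applying Fatou's lemma proves (13). Since $\Lambda\ge(1-o(1))\log d$, Lemma C.1 gives $\mathcal E\ge(4\kappa^2-o(1))(\log d)^2/d$. This proves (ii).

If $\mathcal E\sim\mathcal E_d$, then (13) and Lemma C.1 force $C\sim2\kappa\log d$. Substituting in (12) proves (iii). □

## D MINIMIZERS FOR FINITE CONTENT

### D.1 LOCAL MINIMIZERS

Let $\mathcal L_{\rm den}$ be the infimum of the loss over denoised shared encoders, dimensions, and temperatures. Let $\mathcal L_{\rm psd}$ be its infimum over positive semidefinite $N\times N$ score matrices.

**Lemma D.1 (Denoising is generically suboptimal).** *For almost every positive semidefinite $(P_{ij})$, we have $\mathcal L_{\rm den}>\mathcal L_{\rm psd}$.*

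*Proof.* Up to a constant, every denoised score has the form $S^B_{ij}=B_{ij}-(B_{ii}+B_{jj})/2$, with $B\succeq0$ and $B\mathbf 1=0$. The partition functions $Z_i=\sum_j\mu_je^{S^B_{ij}}$ satisfy $Z_i\ge\mu_i$, and all $P_{ij}$ are positive. The loss is therefore coercive in $B$ and has a minimizer.

Suppose $\mathcal L_{\rm den}\le\mathcal L_{\rm psd}$. Let $\mathcal K$ be the cone of symmetric matrices that are positive semidefinite on $\mathbf 1^\perp$. It is the closure of the set of positive semidefinite matrices plus constants, so the infimum of the loss on $\mathcal K$ is $\mathcal L_{\rm psd}$. The minimizing $S^B$ belongs to $\mathcal K$ and hence minimizes the loss there.

The gradient at $S^B$ is
$$G=Q+Q^\top-2P,\qquad Q_{ij}=\mu_i\mu_je^{S^B_{ij}}/Z_i .$$
Optimality gives $\langle G,\cdot\rangle\ge0$ on $\mathcal K$ and $\langle G,S^B\rangle=0$. The cone contains all positive semidefinite matrices and all matrices $\pm(e\mathbf 1^\top+\mathbf 1e^\top)$. Therefore
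$$G\succeq0,\qquad G\mathbf 1=0,\qquad GB=0 .$$
The identity $G\mathbf 1=0$ says that $\mu$ is stationary for the positive transition matrix $Q_{ij}/\mu_i$. This chain is reversible with respect to $\mu_iZ_i$. By uniqueness of the stationary law, $Z_i$ is constant in $i$.

If $B=0$, then $P\preceq\mu\mu^\top$. A positive semidefinite $P$ also satisfies $P\succeq\mu\mu^\top$, by Cauchy–Schwarz. So $P=\mu\mu^\top$, and such laws form a null set.

Now fix a rank $k\ge1$. Consider the symmetric pairs $(B,G)$ with $B\succeq0$ of rank $k$, $B\mathbf 1=G\mathbf 1=0$, and $GB=0$. They form a manifold of dimension
$$k(N-1)-\binom k2+\binom{N-k}2=\binom N2 .$$
Adding $\mu$ gives dimension $\binom{N+1}2-1$, which is the dimension of the space of laws. For fixed $B\ne0$, constancy of $Z_i$ is a linear condition on $\mu$, and it fails near a vertex of the simplex. The admissible triples $(B,G,\mu)$ thus form a null set. Their image under the smooth map $P=(Q+Q^\top-G)/2$ is also null. Take the union over $k$. □

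*Proof of Theorem 5.* Assume $\mathcal L_{\rm den}>\mathcal L_{\rm psd}$. Choose a positive semidefinite score matrix with loss below $\mathcal L_{\rm den}$. Choose $\tau_0$ so that its diagonal is at most $1/\tau_0$. For $\tau\le\tau_0$, this score is $F\cdot F'/\tau$ for a map $F$ with $|F|\le1$.

Suppose a local minimizer $f$ is almost surely orthogonal to a unit vector $e$. The derivative of the loss in its score is the bounded symmetric kernel
$$G=e^{S-\ell_1}+e^{S-\ell_2}-2e^{S_\star}.$$
Put $\nu(X)=-\mathbb E_0[G\,f\cdot f'\mid X]$. For bounded $h$, perturb $f$ to $\sqrt{1-th^2}\,f+\sqrt t\,he$. The derivative at $t=0^+$ gives
$$\mathbb E_0[G\,hh']+\mathbb E[\nu h^2]\ge0.\tag{15}$$
The input law is atomless. Taking $h$ to be the indicator of a set of small measure shows that $\nu\ge0$, because the first term is quadratic in that measure.

Let $F$ be any bounded map into a Euclidean space. Convexity of the loss in the score, together with (15) for each coordinate of $F$, gives
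$$\mathcal L(F\cdot F'/\tau)-\mathcal L(S)\ge\frac1\tau\,\mathbb E_0\big[G(F\cdot F'-f\cdot f')\big]\ge\frac1\tau\,\mathbb E\big[\nu(1-|F|^2)\big].\tag{16}$$
Thus $f$ is optimal among maps into unit balls, and $\mathcal L(S)<\mathcal L_{\rm den}$ when $\tau\le\tau_0$. If the temperature is learned, its stationarity gives $\mathbb E\nu=0$, and so $\nu=0$. Then (16) gives the same strict inequality at any temperature.

Finally, take $F=\mathbb E[f\mid x]$ and $n=f-F$. Replacing $f$ by $F$ preserves the matched-pair term. By Jensen's inequality, first in the candidate and then in the anchor, it does not increase the partition terms. By (16), equality must hold. Equality in the candidate step forces $f\cdot n'=0$ almost surely under $P_0$. Since $\mathbb E[ff^\top]\succeq\mathbb E[nn^\top]$,
$$0=\operatorname{tr}\big(\mathbb E[ff^\top]\,\mathbb E[nn^\top]\big)\ge\|\mathbb E[nn^\top]\|_F^2 .$$
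So $f$ is denoised, which contradicts $\mathcal L(S)<\mathcal L_{\rm den}$.

Hence $\mathbb E[ff^\top]$ has rank $d$. The conditional means contribute rank at most $N$, which gives the second claim. □

### D.2 GLOBAL MINIMIZERS

*Proof of Theorem 6.* Constants may now depend on the fixed $\tau$. The loss is a weakly continuous function of $N$ conditional laws on a compact sphere, so minimizers exist. Take any sequence of minimizers with $d\to\infty$.

Put $F=f/\sqrt\tau$, $m_i=\mathbb E[F\mid x=i]$, and $E=\operatorname{span}(m_i)$. Split $F=p+w$ along $E$ and $E^\perp$, and let
$$\mathcal V=\mathbb E|p-m_x|^2 .$$
We first find the limiting geometry. We then show that any departure from the stated form strictly increases the loss.

*Step 1 (the limiting geometry).* Consider the competitor whose conditional means have Gram matrix $\Gamma$, with uniform orthogonal noise of squared norm $\delta_i$. It is admissible because $\Gamma_{ii}+\delta_i=1/\tau$. It gives
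$$\mathcal E\le2\sum_i\mu_i\log\sum_j\frac{P_{ij}}{\mu_i}\,e^{\delta_i\delta_j/(2(d-N))}=\frac{\sum_{i,j}P_{ij}\delta_i\delta_j+o(1)}d.\tag{17}$$

By Lemma A.1 and boundedness, $T=F\cdot F'-S_\star-\ell\to0$ in $L^2(P_0)$. Pass to a subsequence on which $\ell\to\ell_\star-t$. Conditioning on the contents gives $m_i\cdot m_j\to\Gamma_{ij}-t$.

Let $n=F-m_x$. The kernel $n\cdot n'$ is an orthogonal projection of $T$ in $L^2(P_0)$, obtained by centering each argument given its content. Hence $\|\operatorname{Cov}n\|_F^2=\mathbb E_0(n\cdot n')^2\to0$. Since $p-m_x$ and $w$ are the projections of $n$ on $E$ and $E^\perp$, and $\dim E\le N$,
$$\mathcal V\to0,\qquad \mathbb E_0(w\cdot w')^2\to0.\tag{18}$$
Therefore $|w|^2=1/\tau-|p|^2\to\delta_x+t$ in probability. Some $\delta_i$ is zero, so $t\ge0$.

We have $\mathbb E[w\mid x]=0$, and so $\mathbb E_P[w\cdot w']=0$. Lemma A.4 and Fatou's lemma give
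$$\liminf d\,\mathcal E\ge\sum_{i,j}P_{ij}(\delta_i+t)(\delta_j+t).$$
Comparison with (17) forces $t=0$. The stated limits thus hold along the whole sequence. For large $d$, we have $\dim E=N$ and $(m_i\cdot m_j)\succeq cI_N$.

*Step 2 (two comparison encoders).* Let $\omega$ be independent and uniform on the unit sphere of $E^\perp$. Define
$$\bar F=p+|w|\,\omega,\qquad \tilde F=m_x+\sqrt{1/\tau-|m_x|^2}\;\omega .$$
All three encoders have the same conditional means, and hence the same matched-pair term. It remains to compare $\Phi(F)=\mathbb E\log Z$, where $Z=\mathbb E_{Y'}e^{F\cdot F'}$.

Put
$$\Omega(t)=\mathbb Ee^{\sqrt t\,\omega_1},\qquad k(p,p')=\log\Omega\big((1/\tau-|p|^2)(1/\tau-|p'|^2)\big),$$
where $\omega_1$ is one coordinate of $\omega$ in $E^\perp$. For $j\ge1$, the coefficient of $t^j$ in $\Omega$ is at most $1/((d-N)(2j)!)$. Thus $k$ and its first two derivatives are $O(1/d)$ on $|p|^2,|p'|^2\le1/\tau$.

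With $s(p,p')=p\cdot p'+k(p,p')$, the partition function of $\bar F$ is
$$\bar Z(p)=\mathbb E_{Y'}e^{s(p,p')}.$$
That of $\tilde F$ is $\mathbb E_{Y'}e^{s(m_x,m_y)}$.

*Step 3 (fluctuations inside $E$ are costly).* Let $A=s(p,p')-s(m_x,m_y)$. All scores are uniformly bounded, so the Hessian of the log-partition function dominates a constant times the variance under $P_0$. Therefore
$$\Phi(\bar F)-\Phi(\tilde F)\ge\mathbb E_0[\pi(x,y)A]+c\,\mathbb E_0\operatorname{Var}(A\mid X),$$
where $\pi$ is the bounded softmax density of $s(m_x,m_y)$.

The bilinear part of $A$ and the first-order Taylor terms of $k$ have mean zero given $(x,y)$. The first term on the right is thus $O(\mathcal V/d)$. For the second, condition also on $y$:
$$\mathbb E_0\operatorname{Var}(A\mid X)\ge\tfrac12\,\mathbb E_0\big(p\cdot(p'-m_y)\big)^2-O(\mathcal V/d^2).$$
On $E$, we have $\mathbb E[pp^\top]\succeq\sum_i\mu_im_im_i^\top\succeq c\,\mathrm{Id}$. For large $d$, it follows that
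$$\Phi(\bar F)-\Phi(\tilde F)\ge c\,\mathcal V.\tag{19}$$

*Step 4 (nonuniform noise is costly).* Let $\Xi(w)=(w^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Xi(w),\Xi(w')\rangle=e^{w\cdot w'}$. Averaging over the orthogonal group of $E^\perp$ is an orthogonal projection on this feature space. Let $\Psi(w)$ be $\Xi(w)$ minus its average. Then
$$\langle\Psi(w),\Psi(w')\rangle=e^{w\cdot w'}-\Omega(|w|^2|w'|^2)=O(|w\cdot w'|+1/d).$$
Define
$$\Theta=\Xi(p)\otimes\Psi(w),\qquad \bar\Theta=\mathbb E\Theta,\qquad \zeta_i=\mathbb E[\mathbf 1\{x=i\}\Psi(w)],\qquad \mathcal A=\sum_i|\zeta_i|^2 .$$
Then $Z-\bar Z=\langle\Theta,\bar\Theta\rangle$.

By (18), the second-moment operators of $\Psi$ and $\Theta$ tend to zero in Hilbert–Schmidt norm. Let $\eta\to0$ bound their operator norms. For every scalar function $h$,
$$|\mathbb E[h\Psi]|^2,\ |\mathbb E[h\Theta]|^2\le\eta\,\mathbb Eh^2 .$$
Apply this to each coordinate of $\mathbf 1\{x=i\}(\Xi(p)-\Xi(m_i))$. Since $\Xi$ is Lipschitz on bounded sets,
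$$\mathbb E[\mathbf 1\{x=i\}\Theta]=\Xi(m_i)\otimes\zeta_i+O(\sqrt{\eta\mathcal V}).\tag{20}$$
The Gram matrix of the vectors $\Xi(m_i)$ dominates $(m_i\cdot m_j)\succeq cI_N$. Summing (20) over $i$ gives
$$c\,\mathcal A-K\eta\mathcal V\le|\bar\Theta|^2\le K(\mathcal A+\mathcal V).\tag{21}$$

The function $\bar Z$ is uniformly Lipschitz, and $\bar Z(m_i)\to\sum_j\mu_je^{\Gamma_{ij}}=e^{\ell_\star}$. We may therefore write
$$1/\bar Z(p)=e^{-\ell_\star}+\epsilon_x+h,\qquad \max_i|\epsilon_i|\to0,\qquad \mathbb Eh^2\le K\mathcal V .$$
Both $Z$ and $\bar Z$ lie in $[1/K,K]$, so
$$\log(Z/\bar Z)\ge(Z-\bar Z)/\bar Z-K(Z-\bar Z)^2 .$$
Also $\mathbb E(Z-\bar Z)^2\le\eta|\bar\Theta|^2$. Taking expectations yields
$$\Phi(F)-\Phi(\bar F)\ge(e^{-\ell_\star}-K\eta)|\bar\Theta|^2-|\bar\Theta|\,\big|\mathbb E[(\epsilon_x+h)\Theta]\big| .$$
By (20) and the bound on $\mathbb Eh^2$, the last expectation has norm $o(1)\sqrt{\mathcal A+\mathcal V}$. With (21), we obtain
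$$\Phi(F)-\Phi(\bar F)\ge c\,\mathcal A-o(1)(\mathcal A+\mathcal V).\tag{22}$$

*Step 5 (exactness).* Add (19) and (22), and use the global minimality of $F$:
$$0\ge\Phi(F)-\Phi(\tilde F)\ge(c-o(1))(\mathcal A+\mathcal V).$$
Thus $\mathcal A=\mathcal V=0$ for large $d$. The identity $\mathcal V=0$ gives $p=m_x$, so $|w|$ is constant on each class. The identity $\mathcal A=0$ makes every conditional moment tensor of $w$ rotation invariant. Moments determine compactly supported laws, so $w$ is conditionally uniform on a sphere in $E^\perp$. The sequence of minimizers was arbitrary, so the conclusion holds for every minimizer once $d$ is sufficiently large. □
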